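# K-Deep Simplex Embeddings: The Continuum Limit with Learned Landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** K-Deep Simplex (KDS) learns $m$ landmarks from $n$ data points and writes each point as a convex combination of nearby landmarks. It then embeds the data using the Laplacian $\mathrm{diag}(X\mathbf 1)-XX^T$ of the coefficient matrix $X$. We ask which operator this matrix approximates when the data have density $p$ on a $d$-dimensional manifold and the landmarks are the ones KDS learns. We compare it with $-q^{-1}\mathrm{div}(q\nabla)$, where $q\propto p^{d/(d+2)}$. For $1\ll m\ll n/\log n$ and every $d$, the rescaled eigenvalues agree with those of this operator up to factors independent of the manifold and the density. On curves and surfaces, eigenvalues and eigenvectors converge, and the regularization parameter enters the limit only through an explicit scalar. The range of $m$ is sharp in order: above a constant multiple of $n/\log n$, the graph breaks into polynomially many components.

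## 1 Introduction

Consider points $y_1,\dots,y_n$ drawn from a density $p$ on a $d$-dimensional manifold. Laplacian eigenmaps and diffusion maps connect nearby points and use eigenvectors of the resulting graph as coordinates (Belkin and Niyogi, 2003; Coifman and Lafon, 2006). These coordinates can be interpreted because the graph Laplacian converges to a weighted Laplacian on the manifold. The weight is a power of $p$, and the power decides how strongly a region of low density separates the data.

Tasissa, Tankala, Murphy and Ba (2023) introduced K-Deep Simplex (KDS), which requires no choice of kernel or neighborhood size. It learns a dictionary of landmarks, also called atoms, together with sparse convex coefficients. The coefficients define a graph on the atoms, whose eigenvectors give the *KDS embedding*. In this paper, we ask what this embedding estimates.

The usual convergence arguments do not apply. They average over a growing number of neighbors, whereas a KDS atom has boundedly many neighbors however large the sample is. The limit therefore depends on the microscopic arrangement of the atoms. That arrangement is the solution of a nonconvex problem posed on the same data. We show that optimality itself supplies the regularity needed to pass to the limit.

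### 1.1 Contributions

Let $q\propto p^{d/(d+2)}$ and $\mathcal L_qu=-q^{-1}\mathrm{div}(q\nabla u)$.

Our first result holds in every dimension, for every dictionary that cannot be improved by moving one atom. The rescaled KDS eigenvalues are comparable to those of $\mathcal L_q$, with constants depending only on $d$ and the regularization parameter $\lambda$ (Theorem 1). In particular, KDS recovers the connected components of the manifold exactly.

Our main result identifies the limit for optimal dictionaries when $d\le2$ (Theorem 2). On a surface, the $k$-th smallest eigenvalue of $\mathrm{diag}(X\mathbf 1)-XX^T$ equals
$$
\frac{n}{m^2}\Big(\int\!\sqrt p\Big)^2\,\frac{3+8\lambda}{12\sqrt3\,(1+2\lambda)^2}\,\big(\nu_k+o(1)\big),
$$
where $\nu_k$ is the $k$-th eigenvalue of $-p^{-1/2}\mathrm{div}(p^{1/2}\nabla)$. The embedding converges to the corresponding eigenfunctions, which do not depend on $\lambda$. We do not identify an exact limit for $d\ge3$.

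Both results allow any $m\to\infty$ with $m=o(n/\log n)$. Theorem 3 shows that both fail once $m$ exceeds a constant multiple of $n/\log n$.

**Differences from prior work on KDS:**

1. The clustering guarantee of Tasissa et al. (2023, Appendix A) assumes a given triangulation in which each cluster is connected. Here the dictionary is learned and connectivity is proved.
2. The sparsity theorems of Tasissa et al. (2023) and Mueller et al. (2024) describe one code for a fixed dictionary. We describe the operator formed by all the codes.
3. Tasissa et al. (2023, Appendix B) observe that large dictionaries give disconnected codes. We determine the order of $m$ at which this begins.

### 1.2 Notation

The data lie in $\mathbb R^N$, and $d$ is their intrinsic dimension. $\Delta^m$ is the probability simplex, $B(y,r)$ is a closed ball in $\mathbb R^N$, and $v_R$ is the volume of a $d$-dimensional ball of radius $R$. Positive constants $c,C$ depend only on $d$, $\lambda$ and any displayed subscript. Constants $c',C'$ may also depend on the manifold and the density. Estimates are asserted for large $n$, and terms $o(1)$ are uniform in location.

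## 2 Problem Setup: The KDS Embedding

Fix $\lambda>0$ and put $t=1/(1+2\lambda)\in(0,1)$. For a dictionary $A=[a_1,\dots,a_m]$, the KDS loss of a point is $\frac12\|y-Ax\|^2+\lambda\sum_jx_j\|y-a_j\|^2$. We multiply it by $2t$ and define
$$
F_A(y)=\min_{x\in\Delta^m}\Big\{t\|y-Ax\|^2+(1-t)\sum_jx_j\|y-a_j\|^2\Big\},\qquad E(A)=\int F_A\,d\mu_n,\tag{1}
$$
where $\mu_n$ is the empirical measure. A *code* of $y$ is any minimizer $x$. The columns of $X$ are codes of the data points, with ties broken arbitrarily.

Let $L_A=\mathrm{diag}(X\mathbf 1)-XX^T$. The $k$-dimensional KDS embedding is $Q_AX$, where $Q_A$ minimizes $\mathrm{trace}(Q_AL_AQ_A^T)$ subject to $Q_AQ_A^T=I$. We take the rows of $Q_A$ to be eigenvectors for the $k$ smallest eigenvalues.

**Definition 1.** A dictionary is *stable* if moving one atom to any point of $\mathbb R^N$ does not decrease $E$. A sequence of stable dictionaries is *asymptotically optimal* if $E(A)\le(1+o(1))\min E$.

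Global minimizers have both properties.

**Model for the data.** Let $\mathcal M\subset\mathbb R^N$ be a smooth compact $d$-manifold without boundary, with $K$ connected components. The data are independent with law $\mu$, which has a smooth positive density $p$. Except in Section 4.6, we assume
$$
m=m(n)\to\infty,\qquad m\log n/n\to0.\tag{2}
$$
Define
$$
Z=\int_{\mathcal M}p^{\frac d{d+2}},\qquad q=\frac{p^{\frac d{d+2}}}{Z},\qquad h=(mq)^{-1/d},\qquad \gamma=(Z/m)^{1+2/d}.
$$
Then $ph^{d+2}=\gamma$ and $\int h^2\,d\mu=\gamma m$. We extend functions and tangent spaces to a neighborhood of $\mathcal M$ by nearest-point projection, and write $h_j=h(a_j)$. The function $h$ will be the local spacing of the atoms.

### 2.1 Interpretation as a Dirichlet form

Put
$$
W_{jk}=\int x_jx_k\,d\mu_n,\qquad D_j=\int x_j\,d\mu_n=\sum_kW_{jk},\qquad \omega_{jk}=W_{jk}/\gamma .
$$
For $f\in\mathbb R^m$, define
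$$
e_j(f)=\frac12\sum_k\omega_{jk}(f_j-f_k)^2,\qquad \mathcal E_m(f)=\frac1m\sum_je_j(f),\qquad \|f\|_m^2=\frac1m\sum_jf_j^2 .
$$
The eigenvalues $\hat\nu_1\le\dots\le\hat\nu_m$ of $L_A/(n\gamma)$ are the min-max values of $\mathcal E_m(f)/\|f\|_m^2$. The eigenvalues $\nu_1\le\nu_2\le\cdots$ of $\mathcal L_q$ are the min-max values of $\mathcal E(u)/\|u\|_q^2$, where
$$
\mathcal E(u)=\int_{\mathcal M}\|\nabla u\|^2q,\qquad \|u\|_q^2=\int_{\mathcal M}u^2q .
$$

## 3 Related Works

### 3.1 Spectral convergence with landmarks

The table lists the closest results. To our knowledge, no earlier spectral convergence theorem treats a bounded-degree graph on landmarks learned from the data. Our passage to the limit uses the interpolation and averaging operators of Burago et al. (2014) and the variational approach of García Trillos and Slepčev (2018).

| Work | Landmarks | Neighbors | Conclusion |
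|---|---|---|---|
| Fujiwara (1995) | prescribed net | bounded | eigenvalues up to constants |
| Burago et al. (2014) | prescribed weighted net | growing | spectral convergence |
| Shen and Wu (2020) | independent sample | growing | spectral convergence |
| de Kergorlay and Higham (2020) | random subsample | growing | consistent clustering |
| This paper | learned | bounded | up to constants for all $d$; convergence for $d\le2$ |

### 3.2 Quantization and triangulations

The density $p^{d/(d+2)}$ is classical for optimal $k$-means centers (Zador, 1982). Gruber (2001, 2004) proved that such centers are well spread and, on surfaces, asymptotically hexagonal. Our exchange argument adapts those of Gruber (2004) and Graf et al. (2012).

At $\lambda\to0$, the KDS objective leads to the functional of Rajan (1994). This functional underlies optimal Delaunay triangulations (Chen and Xu, 2004) and dual quantization (Pagès and Wilbertz, 2012). We show that the integrated planar KDS loss is a positive combination of it and the $k$-means error. The computation uses the mixed cells of Edelsbrunner (1999) and the signed decomposition of Edelsbrunner et al. (2017).

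We use the following theorem of Fejes Tóth (1953); see also Newman (1982). For a square $\Omega$ and any set $P$ of $k$ points in the plane,
$$
\int_\Omega\mathrm{dist}(y,P)^2\,dy\ge\frac5{18\sqrt3}\,\frac{|\Omega|^2}{k}.\tag{3}
$$
Taking large squares gives the same bound over one period of a periodic set. The triangular lattice attains equality there.

## 4 Theoretical analysis

We first bound the spacing and edge weights of a stable dictionary, which gives Theorem 1. We then determine the local arrangement of an optimal dictionary and use it to compute the limit.

### 4.1 Sparse coding

Put $\kappa=1+1/\lambda$ and $r(y)=\mathrm{dist}(y,A)$. Let $\rho_j$ be the distance from $a_j$ to the nearest other atom.

**Lemma 1.** *For $x\in\Delta^m$, let $z=Ax$ and define $\zeta$ by $y=tz+(1-t)\zeta$.*

*(a) The vector $x$ is a code of $y$ if and only if it is supported on the atoms nearest to $\zeta$. All codes of $y$ have the same $z$ and $\zeta$, and*
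$$F_A(y)=(1-t)\big(r(\zeta)^2-t\|z-\zeta\|^2\big).$$

*(b) We have $(1-t)r(y)^2\le F_A(y)\le r(y)^2$. A code uses only atoms in $B(y,\kappa r(y))$.*

*(c) If $x$ is a code, deleting $a_j$ increases $F_A(y)$ by at most $x_j\rho_j(\rho_j+2\kappa r(y))$.*

*Proof.* The objective in (1) is convex. Its $j$-th partial derivative is $(1-t)\|a_j-\zeta\|^2$ plus a term independent of $j$, which gives the criterion in (a). Strict convexity in $Ax$ gives uniqueness of $z$. The formula follows from $y-z=(1-t)(\zeta-z)$ and $\sum_jx_j\|a_j-z\|^2=r(\zeta)^2-\|z-\zeta\|^2$.

For (b), drop the first term of (1) to get the lower bound, and use the nearest atom to get the upper bound. Jensen's inequality gives $\|y-z\|^2\le F_A(y)$, so $\|\zeta-y\|\le r(y)/(2\lambda)$. An atom nearest to $\zeta$ is within $r(y)+2\|\zeta-y\|\le\kappa r(y)$ of $y$.

For (c), transfer the weight $x_j>0$ to the nearest other atom $a_k$. The objective increases by
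$$(1-t)x_j\big(\|a_k-\zeta\|^2-\|a_j-\zeta\|^2\big)+tx_j^2\rho_j^2 .$$
The bracket is at most $\rho_j^2+2\rho_j\|a_j-\zeta\|$, and $\|a_j-\zeta\|\le\kappa r(y)$. ∎

By (b), codes make sense for any locally finite set of atoms. If $r(y)\le h$, then moving $y$ and the atoms by at most $\eta h\le h$ changes $F_A(y)$ by at most $C\eta h^2$. Also, when $y$ and the atoms converge, every limit of codes is a code.

### 4.2 Stable dictionaries

Put $\beta=\sqrt{1-t}/4$ and $r_*=\max_{\mathcal M}r$. The next lemma holds for any sample and any $m\ge2$.

**Lemma 2.** *If $A$ is stable, then for all $y\in\mathcal M$ and all $j$,*
$$
\tfrac{1-t}2\,r(y)^2\,\mu_n\big(B(y,\beta r(y))\big)\le\int x_j\rho_j(\rho_j+2\kappa r)\,d\mu_n,\tag{4}
$$
$$
r(y)^2\,\mu_n\big(B(y,\beta r(y))\big)\le C'r_*^2/m.\tag{5}
$$

*Proof.* Deleting $a_j$ costs at most the right side of (4). Afterwards, each point of $B(y,\beta r(y))$ has loss at least $\frac9{16}(1-t)r(y)^2$. Inserting an atom at $y$ lowers this to at most $\frac1{16}(1-t)r(y)^2$ and increases no loss. Stability gives (4).

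If some atom is unused, (4) implies (5) at once. Otherwise, every atom is within $\kappa r_*$ of $\mathcal M$. Choose $j$ with $D_j\le1/m$, and a data point $y'$ that uses $a_j$.

If some point of $\mathcal M$ is at distance $(\kappa+2)r_*$ from $y'$, its nearest atom differs from $a_j$, so $\rho_j\le(2\kappa+3)r_*$. If there is no such point, the component of $y'$ has diameter at most $2(\kappa+2)r_*$. Then $r_*\ge c'$ and $\rho_j\le\mathrm{diam}\,\mathcal M+2\kappa r_*\le C'r_*$. In both cases (4) gives (5). ∎

**Sampling.** An *$\varepsilon$-partition* of $\mathcal M$ is the Voronoi partition of a maximal $\varepsilon$-separated subset. Its cells have diameter at most $2\varepsilon$ and mass of order $\varepsilon^d$. Under (2), choose $(\log n/n)^{1/d}\ll\varepsilon\ll m^{-1/d}$. Chernoff's inequality and the Borel–Cantelli lemma show that, almost surely, $\mu_n(Q)/\mu(Q)\to1$ uniformly over the cells $Q$.

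We fix such a sample until Section 4.6. Since $\varepsilon=o(h)$, it has the following property.

> **(S)** Center at a point $y$ within $o(h)$ of $\mathcal M$. Divide lengths by $h(y)$ and masses by $p(y)h(y)^d=\gamma h(y)^{-2}$. On bounded sets, $\mu_n$ then approaches Lebesgue measure on the tangent space weakly, uniformly in $y$.

We also have $\int h^2d\mu_n=(1+o(1))\gamma m$, and $\mu_n(B(y,s))\le C's^d$ for all $s\ge m^{-1/d}$. We will repeatedly use that, for fixed $R$ and $y'$ within $o(h)$ of $\mathcal M$,
$$
\int_{\mathcal M}\mathbf 1\{\|y'-y\|\le Rh(y)\}\,q(y)\,dy=(1+o(1))\,v_R/m.\tag{6}
$$

**Lemma 3.** *A stable dictionary satisfies:*

*(a) $r\le C_0h$ on $\mathcal M$, $\ \rho_j\ge ch_j$, and $c\gamma h_j^{-2}\le D_j\le C\gamma h_j^{-2}$, where $C_0$ depends only on $d$ and $\lambda$.*

*(b) For fixed $R\ge1$ and $y\in\mathcal M$, the ball $B(y,Rh(y))$ contains at most $CR^d$ atoms.*

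*(c) $\mathrm{dist}(a_j,\mathcal M)\le C'm^{-2/d}$ for every $j$.*

*Proof.* (a) Let $s=\max_{\mathcal M}r/h$. At a maximizer of $r$, (5) says that a ball of radius $\beta r_*$ has empirical mass at most $C'/m$. Hence $s\le C'$ by (S). The $m$ sets $\{y\in\mathcal M:\|y-a_j\|\le sh(y)\}$ cover $\mathcal M$, and each has $q$-mass at most $Cs^d/m$. Hence $s\ge c$.

At a maximizer of $r/h$, the left side of (4) is at least $cs^{d+2}\gamma$. So every atom is used and lies within $Csh_j$ of $\mathcal M$. The argument of Lemma 2, with the local bound $2sh_j$ in place of $r_*$, gives $\rho_j\le Csh_j$. Therefore
$$
cs^{d+2}\gamma\le D_j\,\rho_j\,sh_j\le Cs^2D_jh_j^2.\tag{7}
$$
By Lemma 1(b), $\sum_jD_jh_j^2=(1+o(1))\int h^2d\mu_n\le2\gamma m$. Summing (7) over $j$ thus gives $s\le C$. Lemma 1(b) and (S) now give the upper bound on $D_j$, and (7) gives the lower bounds on $D_j$ and $\rho_j$.

(b) The degrees $D_j$ of these atoms sum to at most $\mu_n(B(y,(R+C)h(y)))$. Apply (a) and (S). The same argument bounds the number of atoms in any ball of radius $Rm^{-1/d}$ by $C'R^d$, simultaneously for all $R\ge1$.

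(c) We use a decay argument of the type in Demko et al. (1984). Let $\bar y_j=D_j^{-1}\int x_jy\,d\mu_n$, $D=\mathrm{diag}(D_j)$ and $G=I-D^{-1}W$. With $X$ fixed, stability forces the gradient in each atom to vanish. This is the normal equation of Tasissa et al. (2023, Theorem 4), which here reads
$$a_j-t\sum_kG_{jk}a_k=\bar y_j .$$
Since $0\preceq W\preceq D$, the matrix $G$ is a contraction in the norm weighted by $D$. Also $G\mathbf 1=0$.

Let $y_0\in\mathcal M$ be nearest to $a_j$, let $\xi$ be a unit normal at $y_0$, and put $b_k=\langle\xi,\bar y_k-y_0\rangle$. Then
$$\langle\xi,a_j-y_0\rangle=\sum_{l\ge0}t^l(G^lb)_j .$$
The entry $(G^lb)_j$ involves only atoms within $C'(l+1)m^{-1/d}$ of $y_0$. There are at most $C'(l+1)^d$ of them. On these atoms $|b_k|\le C'(l+1)^2m^{-2/d}$, because $|\langle\xi,y-y_0\rangle|\le C'\|y-y_0\|^2$ on $\mathcal M$. All degrees lie between $c'/m$ and $C'/m$, so
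$$|(G^lb)_j|\le C'(l+1)^{2+d/2}m^{-2/d}.$$
Summing over $l$ proves (c), since $t<1$. ∎

It follows that $\sum_k\omega_{jk}\le Ch_j^{-2}$, and that $\omega_{jk}=0$ unless $\|a_j-a_k\|\le Ch_j$. For lower bounds we use a quantitative form of the connectivity of the Gabriel graph (Gabriel and Sokal, 1969).

**Lemma 4.** *Let $A$ be stable and fix $R$. If $\|a_j-a_k\|\le Rh_j$, then for all $f\in\mathbb R^m$,*
$$
h_j^{-2}(f_j-f_k)^2\le C_R\sum_{\|a_l-a_j\|\le C_Rh_j}e_l(f).
$$

*Proof.* Measure lengths in units of $h_j$. In any bounded region around $a_j$, the atoms are $s_0$-separated for some $s_0=c$. Call a pair of atoms $a,b$ with midpoint $o$ *clear* if every other atom $a'$ satisfies
$$4\|a'-o\|^2\ge\|a-b\|^2+s_0^2 .$$
If $a'$ violates this, then $\|a'-a\|^2+\|a'-b\|^2<\|a-b\|^2+s_0^2/2$. Each term on the left is then at most $\|a-b\|^2-s_0^2/2$. Replace the pair by $(a,a')$ and $(a',b)$, and repeat. The recursion has depth at most $2R^2/s_0^2$. It joins $a_j$ to $a_k$ by at most $C_R$ clear pairs of length at most $R$.

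Take such a pair, and write $y=o+v_\parallel+v_\perp$, with components parallel and orthogonal to $a-b$. Put $z=o+v_\parallel/t$ and $\zeta=o+v_\perp/(1-t)$. If $\|y-o\|\le c_R$, then $z$ lies in the middle half of $[a,b]$, and $a,b$ are exactly the atoms nearest to $\zeta$. By Lemma 1(a), the code of $y$ is unique and gives each of $a,b$ weight at least $1/4$.

By Lemma 3(c), the distance from $o$ to $\mathcal M$ tends to zero in these units. So (S) shows that the pair has weight $\omega\ge c_Rh_j^{-2}$. The Cauchy–Schwarz inequality along the path finishes the proof. ∎

### 4.3 The spectrum in every dimension

We next define maps between vectors and functions. Let
$$\psi_j(y)=\big(2C_0-\|y-a_j\|/h_j\big)_+,\qquad \chi_j=\psi_j\Big/\sum_k\psi_k,\qquad \mathcal If=\sum_jf_j\chi_j .$$
By Lemma 3, the $\chi_j$ form a partition of unity on $\mathcal M$ with bounded overlap and $\|\nabla\chi_j\|\le C/h_j$. Write $\mathcal If-f_j=\sum_k\chi_k(f_k-f_j)$ and apply Lemma 4. For $\|a_j-y\|\le(C_0+2)h(y)$, this gives
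$$
\|\nabla\mathcal If(y)\|^2+h(y)^{-2}|\mathcal If(y)-f_j|^2\le C\sum_{\|a_l-y\|\le Ch(y)}e_l(f),\tag{8}
$$
where the gradient term is included wherever it exists. Put $\bar h=\max h$. Integrating with (6) gives
$$
\mathcal E(\mathcal If)\le C\mathcal E_m(f),\qquad \|f\|_m^2\le C\|\mathcal If\|_q^2+C\bar h^2\mathcal E_m(f).\tag{9}
$$
Jensen's inequality also gives $\|\mathcal If\|_q\le C\|f\|_m$.

Conversely, let $(\mathcal Ju)_j$ be the mean of $u$ over $\mathcal M\cap B(a_j,h_j)$. The sets $\mathcal M\cap B(a_j,Ch_j)$ are nearly Euclidean balls, and they cover $\mathcal M$ with bounded overlap. The Poincaré inequality on each of them gives
$$
\mathcal E_m(\mathcal Ju)\le C\mathcal E(u),\qquad \|u\|_q^2\le C\|\mathcal Ju\|_m^2+C\bar h^2\mathcal E(u).\tag{10}
$$

**Theorem 1.** *Assume (2), with $d\ge1$ arbitrary. Almost surely, for all large $n$, every stable dictionary and every choice of codes satisfy*
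$$
c\,\nu_k\le\hat\nu_k\le C\,\nu_k\qquad(1\le k\le c'm),
$$
*where $c$ and $C$ depend only on $d$ and $\lambda$. Moreover, two data points have the same $K$-dimensional KDS embedding if and only if they lie in the same component of $\mathcal M$.*

*Proof.* Weyl's law gives $\nu_k\le C'k^{2/d}$. So $\bar h^2\nu_k$ is as small as we wish for $k\le c'm$, if $c'$ is small. On the span of the first $k$ eigenfunctions, (10) then gives $\|u\|_q^2\le C\|\mathcal Ju\|_m^2$. The min-max principle yields $\hat\nu_k\le C\nu_k$. Hence $\bar h^2\hat\nu_k$ is also small, and the same argument with (9) yields $\nu_k\le C\hat\nu_k$.

In particular, $\ker L_A$ has dimension $K$. No edge joins atoms near different components, so the kernel is spanned by the indicators of the $K$ groups of atoms. Each data point uses only the group of its own component. ∎

**Remark.** Because $c$ and $C$ do not depend on $p$, the theorem determines the exponent $d/(d+2)$. Suppose $p$ has minimum of order $\eta$, attained throughout a fixed band that separates two regions where it has order one. The spectral gap for the weight $p^\alpha$, $\alpha>0$, then has order $\eta^\alpha$. Different exponents give incomparable gaps as $\eta\to0$.

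### 4.4 Optimal dictionary

Good spacing alone cannot give an isotropic limit. For the lattice $h_1\mathbb Z\times h_2\mathbb Z$ and uniform planar data, (1) separates by coordinates. The codes then have mean variances $th_1^2/6$ and $th_2^2/6$ in the two directions. We now show that optimality excludes such arrangements.

Let $d\in\{1,2\}$. Let $\Lambda$ be $\mathbb Z$ or the triangular lattice of density one, and put
$$
\tau_1=\frac{1-t^2}{12},\qquad \tau_2=\frac{(1-t)(5+5t-t^2)}{18\sqrt3}.
$$
For an interval $T$, let $\delta(T)=(|T|-1)^2(|T|+2)$. For a triangle $T$ whose squared side lengths sum to $s_T$, let
$$
\delta(T)=\frac{|T|}{12}\big(s_T-4\sqrt3\,|T|\big)+\frac1{\sqrt3}\Big(|T|-\frac12\Big)^2 .
$$
Weitzenböck's inequality states that $s_T\ge4\sqrt3|T|$, with equality only for equilateral triangles. So $\delta\ge0$, with equality exactly for copies of a Delaunay cell of $\Lambda$.

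**Lemma 5.** *Let $P\subset\mathbb R^d$ be periodic, with $k$ points on its period torus $\mathbb T$, and fix a periodic Delaunay triangulation. Then*
$$
\int_{\mathbb T}F_P+\frac2d\tau_dk-\Big(1+\frac2d\Big)\tau_d|\mathbb T|\ \ge\ c\sum_T\delta(T).\tag{11}
$$
*For $P=\Lambda$, the mean of $F_P$ is $\tau_d$ and codes are unique. For distinct lattice points, $\int x_jx_l\,dy$ vanishes unless they are nearest neighbors, in which case it equals*
$$w_1=t/6\quad(d=1),\qquad w_2=t(4-t)/36\quad(d=2).$$

*Proof.* For a simplex $S$ of the triangulation, let $S^*$ be the set of points having every vertex of $S$ as a nearest atom. By Lemma 1(a), space is partitioned into the sets $t\,\mathrm{relint}(S)+(1-t)S^*$. Since $S$ and $S^*$ are orthogonal,
$$
\int_{\mathbb T}F_P=(1-t)\sum_St^{\dim S}(1-t)^{d-\dim S}\int_S\int_{S^*}\big(r(\zeta)^2-t\|z-\zeta\|^2\big)\,d\zeta\,dz.\tag{12}
$$
For $d=1$, an interval $T$ contributes $\tau_1|T|^3$. This gives (11), since $\delta(T)=|T|^3+2-3|T|$.

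Let $d=2$. For each triangle and each of its edges, let $\ell$ be half the length of the edge. Let $b$ be the signed distance from the edge to the circumcenter, positive on the side of the triangle. Put $U=\sum\ell^3b$ and $V=\sum\ell b^3$, summing over all such pairs.

Split each Voronoi cell and each Delaunay triangle into signed right triangles with legs $\ell$ and $b$. Split each Voronoi edge into two signed intervals $[0,b]$. A right triangle has second moment $\ell^3b/4+\ell b^3/12$ about the acute vertex on the leg $\ell$. This gives the following totals.

| $\dim S$ | $\sum\iint r(\zeta)^2$ | $\sum\iint\lVert z-\zeta\rVert^2$ |
|---|---|---|
| 0 | $U/2+V/6$ | $U/2+V/6$ |
| 1 | $2U+2V/3$ | $2U/3+2V/3$ |
| 2 | $U+V$ | $U/6+V/2$ |

The cubic terms in $t$ cancel, and the sum in (12) equals
$$(1+t-2t^2)\Big(\frac U2+\frac V6\Big)+t^2\Big(\frac{5U}6+\frac V2\Big).$$
The first row shows that $U/2+V/6=\int_{\mathbb T}r^2$. The quantity $5U/6+V/2$ is the difference of the entries in the last row. On a triangle, $r(\zeta)^2-\|z-\zeta\|^2=\sum_{j<l}x_jx_l\|a_j-a_l\|^2$, and each product $x_jx_l$ has mean $1/12$. Hence
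$$
\int_{\mathbb T}F_P=(1-t)^2(1+2t)\int_{\mathbb T}r^2+(1-t)t^2\sum_T\frac{|T|s_T}{12}.\tag{13}
$$
By (3), $\int_{\mathbb T} r^2\ge\frac5{18\sqrt3}(2|\mathbb T|-k)$. The torus has $2k$ triangles, so
$$\sum_T\frac{|T|s_T}{12}=\frac{2|\mathbb T|-k}{2\sqrt3}+\sum_T\delta(T).$$
Substituting in (13) proves (11), with both sides zero for $\Lambda$.

The points of $\Lambda$ nearest to any $\zeta$ are affinely independent and mutually adjacent. So codes are unique and use only neighbors. The product $x_jx_l$ has mean $1/6$ on an edge, which gives $w_1$. In the plane, an edge has $|S||S^*|=2/3$ and lies in two triangles of area $1/2$. Thus $w_2=t(1-t)/9+t^2/12$. ∎

**Definition 2.** A point $y$ near $\mathcal M$ is *$H$-crystalline* if its tangent space contains an isometric copy $\Lambda_y$ of $\Lambda$ with the following property. Every point in $B(0,H)$ of either $\Lambda_y$ or $(A-y)/h(y)$ is within $1/H$ of the other set.

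**Lemma 6.** *Let $d\le2$ and let the dictionaries be asymptotically optimal. For each fixed $H$, all but $o(m)$ atoms are $H$-crystalline. So are all points of $\mathcal M$ outside a set of volume $o(1)$.*

*Proof.* **Upper bound on the loss.** Fix $\eta>0$. Cut $\mathcal M$ into finitely many pieces with piecewise smooth boundaries. Choose them so that each is a graph of slope at most $\eta$ over the tangent space at one of its points $y_0$, and $|h/h(y_0)-1|\le\eta$ on it. Lift $(1+C\eta)h(y_0)\Lambda$ to each piece, and add an $m^{-1/d}$-net of the boundaries. For suitable $C$ and large $n$, this uses at most $m$ atoms.

Points within $O(m^{-1/d})$ of the boundaries contribute $o(m^{-2/d})$ to $E$. Elsewhere, lifting changes the loss by $O(\eta h^2)$. The loss oscillates by $o(m^{-2/d})$ on each sampling cell, so we may replace $\mu_n$ by $\mu$. Lemma 5 bounds the total by $(\tau_d+O(\eta))\int h^2d\mu$. Letting $\eta\to0$ gives
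$$E(A)\le(\tau_d+o(1))\gamma m.\tag{14}$$

**Local excess.** Fix a large $R$. For $y\in\mathcal M$, define
$$
\Phi(y)=\frac1\gamma\int_{B(y,Rh(y))}F_A\,d\mu_n+\frac2d\tau_d\,\#\big(A\cap B(y,Rh(y))\big)-\Big(1+\frac2d\Big)\tau_dv_R .
$$
By Fubini's theorem, (6) and (14), $\int\Phi q\le o(1)$.

Rescale the atoms in $B(y,Rh(y))$ by $a\mapsto(a-y)/h(y)$ and project them to the tangent space. By Lemma 3(c), the projection moves them by $o(1)$. Add the points of $\Lambda$ outside $B(0,R+1)$, and repeat this modification periodically along a sufficiently sparse sublattice of $\Lambda$. The resulting set $P$ is $c$-separated and has covering radius at most $C$.

Within one period, $F_P=F_\Lambda$ outside $B(0,R+C)$. Inside $B(0,R-C)$, we have $F_P(v)=h(y)^{-2}F_A(y+h(y)v)+o(1)$. Both statements follow from Lemma 1(b). The left side of (11) vanishes for $\Lambda$, and the part of it coming from a ball of radius $R$ is $O(R^{d-1})$. Therefore (S) and Lemma 5 give
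$$c\sum_T\delta(T)\le\Phi(y)+CR^{d-1}.\tag{15}$$

**Rigidity.** We may assume $H\ge2$. There are $H_1,\delta_1>0$, depending only on $H,d,\lambda$, with the following property. If every Delaunay cell meeting $B(b,H_1)$, for some $b\in P$, has $\delta(T)<\delta_1$, then $P$ is within $1/(2H)$ of a copy of $\Lambda$ on $B(b,2H)$.

To see this, suppose it fails. The separation and covering bounds let us pass to a local limit of counterexamples. The limit is a face-to-face triangulation with $\delta\equiv0$, and its vertex set is therefore a copy of $\Lambda$, a contradiction.

Thus every atom in $B(y,(R-3H)h(y))$ that is not $H$-crystalline lies near a cell with $\delta(T)\ge\delta_1$. Each cell accounts for at most $C_H$ atoms, and the remaining shell contains at most $C_HR^{d-1}$ atoms. By (15), the ball $B(y,Rh(y))$ contains at most $C_H(\Phi(y)+CR^{d-1})$ atoms that are not $H$-crystalline.

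Integrate against $q$ and use (6). The proportion of such atoms in the dictionary is at most $C_H/R+o(1)$. Since $R$ is arbitrary, it tends to zero.

Finally, a point of $\mathcal M$ is $H$-crystalline if its nearest atom is $(2H+2C_0)$-crystalline. Each atom is nearest to a set of $q$-mass at most $C/m$, which proves the last claim. ∎

### 4.5 KDS embedding

Let $H\to\infty$ slowly enough that Lemma 6 still holds, and call the corresponding points *crystalline*. Let $y$ be crystalline and $R$ fixed. The atoms in $B(y,Rh(y))$ match distinct points of $\Lambda_y$. For any two of these atoms,
$$
h(y)^2\omega_{jk}=w_d\,\mathbf 1\{j,k\text{ are lattice neighbors}\}+o(1),\qquad j\ne k.\tag{16}
$$
Indeed, along any sequence of crystalline points, a subsequence of the rescaled dictionaries converges locally to a copy of $\Lambda$. Limits of codes are codes, and lattice codes are unique. So the codes converge locally uniformly to the continuous lattice code. Then (S) and Lemma 5 give (16).

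Define
$$\sigma_1=w_1=\frac t6,\qquad \sigma_2=\sqrt3\,w_2=\frac{t(4-t)}{12\sqrt3}.$$

**Lemma 7.** *Let $d\le2$ and let the dictionaries be asymptotically optimal.*

*(a) For smooth $\varphi$, the vector $\varphi_A=(\varphi(a_j))_j$ satisfies $\|\varphi_A\|_m\to\|\varphi\|_q$ and $\mathcal E_m(\varphi_A)\to\sigma_d\mathcal E(\varphi)$.*

*(b) Let $f$ be a sequence of vectors with $\|f\|_m+\mathcal E_m(f)$ bounded. Along a subsequence, $\mathcal If$ converges in $L^2$ to some $u\in H^1(\mathcal M)$. Along any such subsequence,*
$$\|f\|_m\to\|u\|_q,\qquad\liminf\mathcal E_m(f)\ge\sigma_d\mathcal E(u).$$

*Proof.* (a) By (6),
$$\|\varphi_A\|_m^2=v_R^{-1}\int\varphi(y)^2\,\#\big(A\cap B(y,Rh(y))\big)\,q(y)\,dy+o(1).$$
The count is $v_R+O(R^{d-1})$ at crystalline points and at most $CR^d$ everywhere. Letting $n\to\infty$ and then $R\to\infty$ proves the first claim. The same argument shows that $m^{-1}\sum_j\delta_{a_j}$ converges weakly to $q$.

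At crystalline atoms, (16) and Taylor's formula give $e_j(\varphi_A)=\sigma_d\|\nabla\varphi(a_j)\|^2+o(1)$. At the other $o(m)$ atoms, $e_j(\varphi_A)$ is bounded. This proves the second claim.

(b) By (9), $\mathcal If$ is bounded in $H^1$. So a subsequence converges weakly in $H^1$ and strongly in $L^2$. For smooth $\varphi$, applying (9) to $f-\varphi_A$ gives
$$\limsup\|f-\varphi_A\|_m\le C\|u-\varphi\|_q.\tag{17}$$
With (a) and the density of smooth functions, this proves convergence of the norms.

For the energy, fix a large $R$. Let $B_y$ be the ball of radius $Rh(y)$ in the tangent space at $y$, and let $g(y)$ be the mean of $\nabla(\mathcal If\circ\exp_y)$ over $B_y$. By (6), these averaging operators are uniformly bounded on $L^2$ vector fields, and their adjoints tend to the identity on continuous fields. Hence $g\rightharpoonup\nabla u$ in $L^2$. This remains true if we set $g=0$ at non-crystalline points, since they have volume $o(1)$.

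Fix a crystalline $y$, write $h=h(y)$, and put
$$\Sigma(y)=\sum_{\|a_l-y\|\le(R+C)h}e_l(f).$$
Let $\hat f$ be the piecewise affine function on $h\Lambda_y$ whose value at each vertex is that of $f$ at the matched atom. On an equilateral triangle, $\int\|\nabla\hat f\|^2$ is $1/(2\sqrt3)$ times the sum of the squared differences along the three edges. On an interval it is $1/h$ times the squared difference. So (16) and Jensen's inequality give
$$
\sigma_d\Big\|\frac1{|B_y|}\int_{B_y}\nabla\hat f\Big\|^2\le(1+o(1))\frac{\Sigma(y)}{v_R}.
$$

Each value of $\hat f$ is a convex combination of nearby $f_j$. By (8), the mean of $|\mathcal If\circ\exp_y-\hat f|^2$ over $\partial B_y$ is therefore at most $Ch^2R^{1-d}\Sigma(y)$. The divergence theorem gives
$$
\Big\|g(y)-\frac1{|B_y|}\int_{B_y}\nabla\hat f\Big\|\le\frac d{Rh}\big(Ch^2R^{1-d}\Sigma(y)\big)^{1/2}\le\frac C{\sqrt R}\Big(\frac{\Sigma(y)}{v_R}\Big)^{1/2}.
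$$
Thus $\sigma_d\|g(y)\|^2\le(1+CR^{-1/2})\Sigma(y)/v_R$. By (6), $\int\Sigma q=(1+o(1))v_{R+C}\,\mathcal E_m(f)$. Weak lower semicontinuity now yields
$$\sigma_d\mathcal E(u)\le(1+CR^{-1/2})\liminf\mathcal E_m(f).$$
Let $R\to\infty$. ∎

**Theorem 2.** *Let $d\in\{1,2\}$ and assume (2). Almost surely, the following holds for every asymptotically optimal sequence of dictionaries, every choice of codes and every fixed $k$:*
$$\hat\nu_k\longrightarrow\sigma_d\,\nu_k .$$
*Moreover, let $\Psi_i\in\mathbb R^k$ be the KDS embedding of $y_i$. Every subsequence has a further subsequence along which*
$$
\frac1n\sum_{i=1}^n\big\|\sqrt m\,\Psi_i-(u_1(y_i),\dots,u_k(y_i))\big\|^2\longrightarrow0,
$$
*where $u_1,\dots,u_k$ are $L^2(q)$-orthonormal eigenfunctions of $\mathcal L_q$ for $\nu_1,\dots,\nu_k$.*

*Proof.* Apply Lemma 7(a) on the span of the first $k$ eigenfunctions. The min-max principle gives $\limsup\hat\nu_k\le\sigma_d\nu_k$.

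Let $f^1,\dots,f^k$ be the rows of $\sqrt m\,Q_A$. By Lemma 7(b), any subsequence has a further subsequence along which $\mathcal If^l\to u_l$ for each $l$. The $u_l$ are orthonormal by polarization. Applying Lemma 7(b) to linear combinations shows that $\sigma_d\mathcal E\le\liminf\hat\nu_k$ on the unit sphere of their span. Hence $\sigma_d\nu_k\le\liminf\hat\nu_k$, which proves convergence of the eigenvalues.

It follows that $\mathcal E(u_l)\le\nu_l$ for each $l$. By induction, $u_l$ minimizes the Rayleigh quotient on the orthogonal complement of $u_1,\dots,u_{l-1}$. It is therefore an eigenfunction for $\nu_l$, and is smooth.

Now (17) gives $\|f^l-(u_l)_A\|_m\to0$. By Jensen's inequality and Lemma 1(b),
$$
\int\Big|\sum_jx_jf^l_j-u_l\Big|^2d\mu_n\le2\sum_jD_j\big(f^l_j-u_l(a_j)\big)^2+o(1).
$$
This tends to zero because $D_j\le C'/m$. ∎

**Remark.** The normalized problem $L_Af=\theta\,\mathrm{diag}(X\mathbf 1)f$ is covered by the same proof. The norm $(\sum_jD_jf_j^2)^{1/2}$ is uniformly equivalent to $\|f\|_m$, and $\sum_jD_j\varphi(a_j)^2\to\int\varphi^2p$. So $\theta_k/(\gamma m)$ converges to $\sigma_d$ times the $k$-th eigenvalue of $-p^{-1}\mathrm{div}(q\nabla)$.

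### 4.6 Choosing $m$

We now drop (2) and let $d$ be arbitrary. The sample contains small groups of points surrounded by empty annuli. A large dictionary gives each such group its own atoms.

**Theorem 3.** *There is $C_*=C_*(\mathcal M,p,\lambda)$ such that, if $m\ge C_*n/\log n$, the following holds with probability tending to one. For every stable dictionary and every choice of codes, the KDS graph has at least $n^{1/3}$ components that carry data. In particular, $\dim\ker L_A\ge n^{1/3}$.*

*Proof.* Take $C_*\ge1$. By (5), some ball of radius $\beta r_*$ centered on $\mathcal M$ has empirical mass at most $C'\log n/n$. Consider an $\varepsilon$-partition with $\varepsilon$ a large multiple of $(\log n/n)^{1/d}$. By Chernoff's inequality, with probability tending to one, every cell has more mass than this. The ball then contains no cell, so $r_*\le C'(\log n/n)^{1/d}$.

Put $\ell=(\alpha\log n/n)^{1/d}$. Fix $\alpha>0$ so small that every annulus $\{\ell<\|y-o\|<2\ell\}$ with $o\in\mathcal M$ has $\mu$-mass at most $\log n/(5n)$. Fix a constant $\Theta$ such that $\kappa r_*\le(\Theta-2)\ell$ on the event above. Let $\eta=\beta/(3\kappa)$, and fix an $(\eta\ell/10)$-partition.

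Choose $\lceil n^{3/4}\rceil$ centers $o\in\mathcal M$ at mutual distance at least $10\ell$. Call a center *isolated* if both of the following hold:

1. Its annulus contains no data.
2. Every cell that meets $B(o,2\Theta\ell)$ and avoids the annulus contains at least half its expected number of points.

Each annulus is empty with probability at least $n^{-1/4}$. These events are pairwise negatively correlated, because the annuli are disjoint. By Chebyshev's inequality, with probability tending to one, the number of empty annuli is at least half its mean, and this mean is at least $n^{1/2}$.

Condition 2 involves boundedly many cells, each with expected count at least $c'\log n$. Given condition 1, it therefore fails with probability $o(1)$. By Markov's inequality, with probability tending to one, at least $n^{1/3}$ centers are isolated.

Let $o$ be isolated, and let $y\in B(o,\Theta\ell)$ be a data point. The ball $B(y,\eta\ell)$ contains a cell that avoids the annulus, so it has empirical mass at least $c'\ell^d$. If $r(y)\ge\ell/(3\kappa)$, then (5) gives $c'\ell^{d+2}\le C'\ell^2/m$. This is false when $C_*$ is large. By Lemma 1(b), $y$ therefore uses only atoms within $\ell/3$ of itself.

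Thus the data in $B(o,\ell)$ use only atoms in $B(o,4\ell/3)$, and the other data in $B(o,\Theta\ell)$ use none of these atoms. Neither do the data outside $B(o,\Theta\ell)$, by the choice of $\Theta$. The ball $B(o,\ell)$ contains data by condition 2. Each isolated center therefore contributes a distinct component. ∎

## 5 Conclusion

We asked what the KDS embedding estimates when its landmarks are learned. On curves and surfaces, it estimates the eigenfunctions of the Laplacian weighted by $p^{1/3}$ and $p^{1/2}$ respectively, for every value of $\lambda$. In every dimension, its spectrum is comparable to that of the Laplacian weighted by $p^{d/(d+2)}$. These conclusions hold for $1\ll m\ll n/\log n$ and fail above that order.

The exact limit for $d\ge3$ remains open. Our proof would need the local arrangement of optimal atoms, and the corresponding question for $k$-means is Gersho's conjecture (see Aydın and Iacobelli, 2026). We also give no convergence rate and assume noiseless data. Finally, our results concern stable or optimal dictionaries, and we do not show that training the KDS autoencoder finds one.
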